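# The reflected Burnside process on partitions mixes in polylogarithmic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reflected Burnside process of Diaconis and Howes is a Markov chain on the partitions of $n$ that alternates a Burnside step with transposition of the Young diagram. Their simulations suggest that it mixes in about $\log n$ steps, although the chain without transposition can need order $n$ steps. We prove that $(\log n)^C$ steps suffice from every starting partition, and that order $\log n/\log\log n$ steps are necessary. The proof explains why transposing helps. Its one deep outside ingredient is the recently established zero-free half-plane for the Riemann zeta function.

**Keywords:** Markov chain Monte Carlo, partitions, Burnside process, entropy, deterministic jumps

## 1 Introduction

Move from a permutation in $S_n$ to a uniformly chosen permutation that commutes with it, and record only the cycle type. This is an instance of the Burnside process (Jerrum, 1993). It gives a Markov kernel $P$ on the set $\mathcal P_n$ of partitions of $n$, with uniform stationary distribution $\pi$. Diaconis and Howes (2025) implement a step of $P$ in expected time $O(\sqrt n\log^2 n)$. They also show that $P$ needs at least order $n$ steps to mix when $n$ is prime.

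Their remedy is the *reflected Burnside process* $Q=\Pi P$, where $\Pi$ transposes the Young diagram. In their experiments the mixing time of $Q$ grows logarithmically, and they pose the explanation of this speed-up as an open problem. Let
$$t_{\rm mix}=\min\Big\{t:\max_{a\in\mathcal P_n}\|Q^t(a,\cdot)-\pi\|_{\rm TV}\le 1/4\Big\}.$$

**Theorem 1.** *There is an absolute constant $C$ such that, for all large $n$,*
$$\Big(\frac12-o(1)\Big)\frac{\log n}{\log\log n}\le t_{\rm mix}\le(\log n)^C.$$

Thus the speed-up is exponential, and the chain produces a nearly uniform partition in expected time $\sqrt n(\log n)^{O(1)}$ from any start. Our $C$ is large. We do not obtain the exponent $1$ suggested by the experiments.

The upper bound uses the following result.

**Theorem 2** (OpenAI, 2026). *The Riemann zeta function has no zeros with $\operatorname{Re}s>7/8$.*

This is a recent preprint; see Liu (2026) and Ji (2026) for a refinement and another zero-free half-plane. Any fixed abscissa below $1$ would serve here, so the Riemann hypothesis would too.

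Transposition helps for the following reason. The kernel $P$ mostly multiplies and divides row lengths by small integers, so it preserves their large prime factors. A step on the transposed diagram can halve a tall column, and this changes many row lengths by one. Multiplication by small primes and shifts by one together form a well connected graph on row lengths. Theorem 2 is used to measure this connectivity, and also to show that very large rectangles in the diagram break up.

Section 2 gives background. Section 3 shows that a distribution which loses little entropy has nearly geometric multiplicities. Section 4 treats large rectangles. Section 5 combines the two to reduce the relative entropy to a power of $\log n$, and Section 6 finishes the proof. Four supporting lemmas are proved in the appendix.

## 2 Background

Throughout, $n$ is large and $L=\log n$. The letters $c,C$ denote positive absolute constants that may change from line to line. A *parameter* is a fixed power of $\lceil L\rceil$. The constants, including those in exponents, never depend on the parameters. We write $\varphi$ for Euler's function and $\tau$ for the divisor function.

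### 2.1 One step of the chain

Write a partition as $a=(a_l)$, where $a_l$ is the number of rows of length $l$. We call $l$ a *site* and $A_l=la_l$ its *area*. At most $\sqrt{2n}$ sites are occupied. A step of $P$ is as follows (Diaconis and Tung, 2024; Diaconis and Howes, 2025, Algorithm 2).

1. Independently at each site, break $a_l$ into the cycle lengths of a uniform permutation. A cycle of length $\lambda$ is a *piece* $(l,\lambda)$.
2. Give each piece an independent *label* $d\mid l$, with probability $p_{l,d}=\varphi(l/d)/l\le1/d$. Replace the piece by $d$ rows of length $l\lambda/d$.

Note that $p_{l,1}\ge c/\log\log n$. At any site,
$$\mathbb E\,\#\{\text{ordered tuples of distinct pieces with lengths }\lambda_1,\dots,\lambda_r\}=\frac{1[\sum\lambda_i\le a_l]}{\lambda_1\cdots\lambda_r}.\tag{1}$$

**Example 1** (The lower bound). By (1), a step of $P$ multiplies the expected number of occupied sites by at most $1+L$. Transposition preserves this number. It equals $1$ for the partition $1^n$ and is of order $\sqrt n$ with high probability under $\pi$. Markov's inequality gives the lower bound in Theorem 1.

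Let $\mathrm{Geo}(\alpha)$ give mass $(1-e^{-\alpha})e^{-\alpha x}$ to $x\ge0$. Put $\gamma^b_l=\mathrm{Geo}(bl)$ and $\gamma^b=\bigotimes_l\gamma_l^b$. Then $\pi=\gamma^b(\cdot\mid\mathcal P_n)$ for every $b>0$. With $\beta=\sqrt{\zeta(2)/n}$ and $\gamma=\gamma^\beta$, we have $\gamma(\mathcal P_n)\ge1/n$ (Fristedt, 1993).

Under $\gamma$, the numbers of pieces $(dm,\lambda)$ with label $d$ are independent Poisson variables with means $\varphi(m)e^{-\beta\lambda dm}/(\lambda dm)$. This is symmetric in $\lambda$ and $d$. So in stationarity the pieces, given the output, are generated by applying steps 1 and 2 to the output with $\lambda$ and $d$ exchanged. We call this the *backward law*.

### 2.2 Entropy

Let $X_t$ be the transpose of the state after $t$ steps of $Q$. To get $X_{t+1}$, apply $P$ to $X_t$ and use the output rows as columns. Put
$$D_t=\mathrm{KL}(X_t\|\pi),\qquad \delta_t=D_t-D_{t+1}\ge0.$$
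We always have $D_t\le\log|\mathcal P_n|\le3\sqrt n$. Conditioning the input on a variable $\Xi$ raises the average entropy drop by at most $H(\Xi)$.

By the chain rule, $\delta_t$ is the average relative entropy of the pieces, given the output, with respect to the backward law. Hence every function $f$ of the labelled pieces satisfies
$$\mathbb Ef\le\delta_t+\mathbb E\log\mathbb E^{\rm back}e^f.\tag{2}$$

Let $M_K(a)=\sum_lA_l1[A_l>K\sqrt n]$ and $W=M_{L^2}$. Since $\mathbb E_\gamma e^{\beta W/2}\le2$, the variational formula for entropy gives
$$\beta\,\mathbb EW(X_t)\le2(D_t+L+1).\tag{3}$$

Write $h=h(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$ for Hellinger distance. Its square is jointly convex. We use the standard inequalities
$$\|\nu-\nu'\|_{\rm TV}\le h\le\sqrt{\mathrm{KL}(\nu\|\nu')},\qquad h(\mathrm{Geo}(\alpha),\mathrm{Geo}(\alpha'))\le|\log(\alpha/\alpha')|,$$
$$\nu(\chi)\le2\nu'(\chi)+2h^2\max\chi\qquad(\chi\ge0),\tag{4}$$
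$$x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2.\tag{5}$$

We will apply the chain rule to one *level* of sites $(2u/3,u]$ at a time, starting with the largest. Suppose that, whichever sites of a level have been revealed, the expected costs of the remaining sites sum to at most $k$. Always revealing the cheapest site next gives total cost at most $k\sum_{i\le u}1/i\le2Lk$. We call this the *greedy order*.

### 2.3 Primes

Theorem 2, Perron's formula and partial summation give, in the standard way,
$$\sum_{x<p\le x'}p^{-1+it}=\int_x^{x'}\frac{v^{-1+it}}{\log v}\,dv+O(x^{-c}L^2)\tag{6}$$
for $2\le x\le x'\le n^2$ and $|t|\le n^2$. This is the only form in which Theorem 2 is used.

### 2.4 Earlier work

Rates of convergence for the Burnside process are known in special cases, including binary words (Diaconis and Zhong, 2023) and CA groups (Rahmani, 2022). For $P$ itself, Feng (2026) conjectures a linear upper bound. We know of no published upper bound for $Q$. Speed-ups by deterministic jumps go back to Chung, Diaconis and Graham (1987). The general theorem of Chatterjee and Diaconis (2020) assumes an expansion condition, and its natural time scale is $\log|\mathcal P_n|\asymp\sqrt n$.

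Several of our techniques are borrowed. Revealing coordinates one at a time follows Lu and Yau (1993) and Morris (2009). Lemma 5 is a form of the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012). Extracting a prime factor in a mean square estimate, as in Section 4, is familiar from Matomäki and Radziwiłł (2016). The two-stage coupling in Section 6.3 is modelled on Smith (2014).

## 3 Local equilibrium

This section turns a small entropy drop into information about single sites. Section 3.1 collects the tools. Section 3.2 adds the shifts that transposition will supply.

### 3.1 Transfers

For a function $\Psi$ of the multiplicities, let $T_j^\lambda\Psi$ be $\Psi$ evaluated with $a_j$ increased by $\lambda$. Subscripts on a law denote marginals.

**Definition 1.** A *pair* $e$ consists of two pieces $(j,\lambda),(j',\lambda')$ at different sites, a weight $w_e$, and a set of sites $\mathcal S_e\ni j,j'$ called its *support*. By default $\mathcal S_e=\{j,j'\}$. Its *defect* under a law $\nu$ is
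$$\|e\|=\big\|T_j^\lambda\sqrt{\nu_{\mathcal S_e}}-T_{j'}^{\lambda'}\sqrt{\nu_{\mathcal S_e}}\big\|_2.$$
The pair is a *transfer* if $j\lambda=j'\lambda'$. A family of pairs has *load* at most $r$ if the pairs containing any given piece $(j,\lambda)$ have total weight at most $r/\lambda$, and the pairs whose support contains any given site have total weight at most $r$.

Shrinking the support can only decrease the defect. The two pieces of a transfer give the same output when their label is $1$, so a step can forget which was present. This is the idea behind the first lemma.

**Lemma 3.** *Let $a$ be a random partition whose relative entropy drops by $\delta$ in one step, and let $\Xi$ be any random variable. Take a family of transfers with load at most $r$, and a set $F$ disjoint from their supports. Let $\mathcal I$ contain $F$ and all the supports. If $\nu$ is the law of $a$ given $(\Xi,a_F)$, then*
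$$\mathbb E\sum_ew_e\|e\|^2\le4rL^2\big(\delta+I(\Xi;a_{\mathcal I})+1/n\big).$$

For a law $\nu_j$ on the non-negative integers, put
$$v_j(\lambda)=\sqrt{\nu_j[\lambda,\infty)},\qquad\mathfrak m_j(\lambda)=\|T^\lambda\sqrt{\nu_j}-v_j(\lambda)\sqrt{\nu_j}\|_2.$$
The second quantity measures failure of the memoryless property. Write $I_\nu(j;j')$ for the mutual information of two sites under $\nu$. Every pair satisfies
$$|v_j(\lambda)-v_{j'}(\lambda')|\le\|e\|,\qquad\mathfrak m_j(\lambda)\le2\|e\|+4\sqrt{I_\nu(j;j')}.\tag{7}$$
The first bound compares norms. For the second, replace the joint law by the product of its marginals, take norms in the second coordinate, and use the first bound.

Next let $e_\lambda$ pair $(j,\lambda)$ with $(j',m\lambda)$. On a fibre $\{ma_j+a_{j'}=\text{const}\}$ with $N$ points, the squared distance of $\Psi$ from the constants is $N^{-1}\sum_{x<x'}(\Psi(x)-\Psi(x'))^2$. Therefore
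$$\operatorname{dist}^2\big(\sqrt{\nu_{jj'}},\ \text{functions constant on fibres}\big)\le\sum_\lambda\|e_\lambda\|^2/\lambda.\tag{8}$$

**Lemma 4** (Nearly memoryless laws). *Let $\nu$ be a law on $\{0,\dots,n\}$.*

(a) *Let $\Lambda\subset\{1,\dots,N\}$ have greatest common divisor $1$ and at least $N/r$ elements, with $\mathfrak m\le\eta$ on $\Lambda$. Suppose $v(N)\le1-c$, and $v(\lambda_0)\ge c$ for some $\lambda_0\in\Lambda$ with $\lambda_0\ge N/4$. Then $h(\nu,\mathrm{Geo}(\alpha))\le Cr\eta$ for some $\alpha\asymp1/N$.*

(b) *There is always an $\alpha\in[c/n,\infty]$ with $h^2(\nu,\mathrm{Geo}(\alpha))\le C\sum_{\lambda\le n}\mathfrak m(\lambda)^2/\lambda$.*

For a random sequence $\rho$, let $\mathrm{TC}=\sum_lH(\rho_l)-H(\rho)$. This is at most the relative entropy of $\rho$ with respect to any product measure.

**Lemma 5** (Pinning). *Let $F$ and $E$ be disjoint sets of sites, with $E$ finite. There is $\theta\le1/4$ with the following property. Let $\mathcal Z$ contain each site of $E$ independently with probability $\theta$, and let $\nu$ be the law of $\rho$ given $(\mathcal Z,\rho_{F\cup\mathcal Z})$. Then*
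$$\mathbb E\sum_j\sum_{j'\in E\setminus\{j\}}I_\nu(j;j')\le6\,\mathrm{TC}.$$

We call the sites of $\mathcal Z$ *pinned*.

**Lemma 6** (A Poincaré inequality). *There is an integer $y\le L^C$ such that, for $z\le n$ and any real function $g$ on the integers of $[z,8yz]$, some $\bar g$ satisfies*
$$\sum_{z\le j\le4z}(g(j)-\bar g)^2\le L^C\Big(\sum_j(g(j+1)-g(j))^2+\sum_{m\le y}\sum_j(g(mj)-g(j))^2\Big).$$
*The sums on the right include all terms that are defined.*

Lemmas 3–6 are proved in Appendix A.

### 3.2 Shifts

**Example 2.** Remove a column of height $x$ from a diagram and insert two columns of height $x/2$ after column $c_1$. To the right of the removed column, the multiplicity at site $l$ moves to $l-1$ if $l<c_1$ and to $l+1$ if $l>c_1$. If this is done according to a fair coin, then Lemma 3 applies to the same sequence in two different positions.

We will use two coins. Given *cuts* $c_1,c_2\ge0$ and $\xi\in\{0,1\}^2$, put $s_\xi(l)=\sum_i\xi_i\operatorname{sgn}(l-c_i)$. A *$\xi$-transfer* is a pair with $(j+s_\xi(j))\lambda=(j'+s_\xi(j'))\lambda'$.

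**Definition 2.** Let $\rho=(\rho_l)_{l>\ell_0}$ be a random sequence with $\sum l\rho_l\le n$ that is non-random at the cuts. It is *$\Delta$-balanced* if, for every $\xi$ and $F$, the law of $\rho$ given $\rho_F$ satisfies $\mathbb E\sum w_e\|e\|^2\le r\Delta$ for each family of $\xi$-transfers with load at most $r$ whose supports avoid $F$ and the cuts.

**Proposition 7.** *There is $K_0=L^C$ with the following property. Let $\rho$ be $\Delta$-balanced and let $K,S\ge K_0$ be parameters. Suppose that*
$$\ell\ge\max(K_0\ell_0,S^2),\qquad2\ell\le u\le\min(K\ell,n),\qquad F\subset(2u/3,\infty).$$
*There are an independent pinned set $\mathcal Z\subset(\ell_0,\ell]$ and a number $b=b(\mathcal Z,\rho_{F\cup\mathcal Z})>0$ such that the law $\nu$ of $\rho$ given $(\mathcal Z,\rho_{F\cup\mathcal Z})$ satisfies*
$$\mathbb E\mathcal H\le KL^C\big(S^C\Delta+\mathrm{TC}/S+1\big),\qquad\text{where }\ \mathcal H=\sum_{l\in(\ell,u]\setminus F}h^2(\nu_l,\gamma_l^b).$$
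*If both cuts are $0$, the last term $1$ can be replaced by $1/\ell$.*

*Proof.* Take $y$ from Lemma 6. If $K_0$ is large enough, there is an integer $z$ such that $[z/40y,9yz]$ lies in $(\ell/K_0,\ell/L^2]$ and contains no cut. Put $Z=8yz$, and pin by Lemma 5 with $E=[z/40y,z/3]$. Let $\mathcal E$ denote any bound of the form $L^C(S^C\Delta+\mathrm{TC}/S+1/\ell)$.

*Step 1: sites in $[z,Z]$ are nearly geometric.* On our interval each $s_\xi$ is constant, and these constants are three consecutive integers. So for each $j$ there are $j''$ and two of these values $s,s+1$ with $j=2j''+s$. Both $(j,\lambda)$ and $(j+1,\lambda)$ are then joined to $(j'',2\lambda)$ by a $\xi$-transfer.

Put $m_0=32y$, and call $j'$ a *partner* of $j\in[z,Z]$ if $j\le m_0j'\le j+S$. Partners lie in $E$. With probability at least $1-n^{-5}$, every $j$ has at least $S/(3m_0)$ unpinned partners. Join $j$ to each of them by the path
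$$(j,\lambda)\to(j+1,\lambda)\to\dots\to(m_0j',\lambda)\to(j',m_0\lambda).$$
Give every pair on this path weight $1/\lambda$, and take all the sites visited as its support. These supports avoid the pinned sites, and the load is at most $S^C$.

Defects with a common support obey the triangle inequality. Apply (7) to the endpoints, average over the partners, and use Lemmas 5 and 4(b). This gives numbers $\alpha_j\ge c/n$ with
$$\mathbb E\sum_{z\le j\le Z}h^2(\nu_j,\mathrm{Geo}(\alpha_j))\le\mathcal E.$$

*Step 2: they share one value of $b$.* If $c/n\le\min(\alpha,\alpha')\le1$, then
$$\sum_{\lambda\le n}\frac1\lambda\big(e^{-\alpha\lambda/2}-e^{-\alpha'\lambda/2}\big)^2\ge c\min\big(1,\log^2(\alpha/\alpha')\big).$$
Use this and the first bound in (7) to compare $\alpha_j$ with $\alpha_{j+1}$, through the two-step path above. In the same way compare $\alpha_{mj}$ with $m\alpha_j$ for $m\le y$, through the transfers with $\xi=0$.

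Put $g(j)=\log\min(\alpha_j/j,1/Z)$, which has range $O(L)$. When both compared numbers exceed $1$, the two values of $g$ are equal. So the right side of Lemma 6 has expectation at most $\mathcal E$. Set $b=e^{\bar g}$.

*Step 3: passing to $(\ell,u]$.* Let $j\in(4z,u]\setminus F$, with $j$ and $j/2$ at distance at least $10$ from the cuts. Choose $\xi\in\{(0,0),(1,0)\}$ to make $j+s_\xi(j)$ even. Then there is $j'$ with $|j'-j/2|\le2$ for which all the pairs $(j,\lambda),(j',2\lambda)$ are $\xi$-transfers. Also $j'\notin F$.

Exchanging $\rho_j$ with $\lfloor\rho_{j'}/2\rfloor$, while keeping the parity of $\rho_{j'}$, permutes each fibre. By (8), the squared Hellinger distances between the laws of $\rho_j$ and $\lfloor\rho_{j'}/2\rfloor$ have expected sum at most $\mathcal E$.

Starting from $l\in(\ell,u]\setminus F$, halve in this way $i$ times to reach some $j\in[z,4z]$. Then $l=2^i(j+O(1))$, and each site is visited from at most $CKK_0$ starting points. If $x$ has law $\mathrm{Geo}(\alpha)$, then $\lfloor x/2^i\rfloor$ has law $\mathrm{Geo}(2^i\alpha)$. Finally,
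$$h(\mathrm{Geo}(2^i\alpha_j),\gamma_l^b)\le|g(j)-\bar g|+C/z.$$
The truncation in $g$ is harmless here because $l/Z\ge L^2$. Summing proves the bound for the starting points that avoid the cuts. At most $CKK_0$ do not, and there are none when both cuts are $0$. ∎

## 4 Large rectangles break up

A diagram with a few very large rectangles has large relative entropy but loses little in one step. Such rectangles need a separate argument, which follows them for order $\log n$ steps.

**Proposition 8.** *There is an absolute constant $C_1$ such that, for every parameter $G\ge L^{C_1}$ and $K=G^{C_1+2}$,*
$$\beta\,\mathbb EM_K(X_t)\le\frac{L^C}{G}(D_t+L)+G^C\big(D_t-D_{t+\lceil25L\rceil}\big).$$

Put $x_1=G^{C_1}\sqrt n$. Let $V(a)$ be the number of sites $l\le Gn/x_1$ with $A_l\ge x_1/G^2$. Fix $M\in[K\sqrt n,n]$, and call a state *quiet* if
$$W\le GM\qquad\text{and}\qquad V\le M/(G^7x_1).$$

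Let $N(y)$ be the number of output rows of length at least $y$. The row ends divide the horizontal axis into *gaps*, and the gap containing $y$ becomes site $N(y)$ of the next state. From a quiet state,
$$N(y)\le GM/y\qquad(y\ge x_1).\tag{9}$$

We track part of the area by weights $0\le m_l\le A_l$. They are *admissible* if $m=\sum m_l\le M$ and every site of positive weight has $l\le GM/x_1$ and $lm_l\le G^8M$. Put $\Phi=\sum m_l^2$. The next lemma says that tracked area spreads out.

**Lemma 9.** *There is an absolute constant $k_0$ such that, from a quiet state with admissible weights, the next state carries admissible weights with $m'\le m$ and*
$$\mathbb E\Phi'\le0.9\,\Phi,\qquad\mathbb Em'\ge m-\sqrt{k_0\Phi}-CM/G.$$

*Proof.* First remove the weight from sites with $A_l<x_1/G^2$, then from those with $m_l<A_l/G^2$, and then from those with $\tau(l)>G^5$. Each removal costs at most $M/G$; for the last, use $\sum_{l\le n}\tau(l)^2/l\le CL^4$. The remaining sites are counted by $V$ and have $lA_l\le G^{10}M$. All sums below are over these sites.

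Let $N_l(y)$ count the rows of length at least $y$ produced by site $l$. Put
$$w(y)=\sum_l\frac{m_l}{A_l}N_l(y),\qquad k(y)=\sum_{l,d}p_{l,d}1[dy\le A_l].$$
The function $w$ is non-increasing, constant on gaps, and has integral $\sum m_l$. The new weight of a gap will be the integral of $w$ over its intersection with a non-random set $\mathcal Y$.

*Step 1: discarding positions.* We exclude three sets from $\mathcal Y$.

- The set $y<x_1$ has expected weight at most $2LG^5x_1V\le M/G$, since $\mathbb EN_l(0)\le2L\tau(l)$.
- The expected weight beyond $y$ is at most $\sum_{l,d}m_lp_{l,d}1[dy\le A_l]\le\sqrt{k(y)\Phi}$. So the set $k(y)<k_0$ costs at most $\sqrt{k_0\Phi}$.
- Labels $d>G^6$ carry expected weight at most $M/G$. The others contribute at most $2LG^6k(y)$ to $\mathbb Ew(y)$. So the set $k(y)<M/(G^8y)$ costs at most $CM/G$.

*Step 2: row ends are well spread.* Let $\mu_l(J)$ be the expected number of pieces from site $l$ whose rows end in $J$, and let $\mu=\sum_l\mu_l$. We claim that all remaining $y$, outside a set of measure at most $G^{-2}$ for $dy/y$, satisfy
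$$\mu[ye^{-s},y)\ge0.67\,k(y)s\qquad\text{whenever }\ 0.01/k(y)\le s\le0.01.\tag{10}$$
We exclude this set as well. Since $w(y)\le M/y$, it costs at most $M/G^2$.

Cover the remaining positions by $O(L)$ intervals $(Y',Y]$ on which $y\ge Y/2$ and $k(y)\le1.01k(Y)$. Fix one, write $k=k(Y)$, and put
$$\omega_u=\sum_{l,d}p_{l,d}1[l=du,\ dY\le A_l].$$
Then $\sum\omega_u=k$ and $\omega_u\le2L$. If $\omega_u>0$, then $u\le G^{10}M/Y\le2G^{18}k$ and $Y/u\ge G^{2C_1-1}$.

For $J=[ye^{-s},y)$, keep only the piece lengths $\lambda=rp$ with $p$ prime and $r\le\frac14\sqrt{Y/u}$. Here $p$ exceeds every allowed $r$, so these lengths are distinct, and
$$\mu(J)\ge\sum_u\omega_u\sum_{r\le\frac14\sqrt{Y/u}}\frac1r\sum_{p:\,urp\in J}\frac1p.$$
If the prime sum is replaced by the integral of $dv/(v\log v)$, the right side is at least $(\log2-o(1))ks$.

To bound the error in this replacement, fix $r$ and a dyadic range of $u$. Only primes in an interval $[x,6x]$ with $x\ge G^{C_1-1}$ matter. As a function of $\log y$, the error is then the convolution of three objects:

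- the measure $\sum\omega_u\delta_{\log u}$;
- the indicator of $[0,s]$;
- the difference between the prime measure and its smooth version.

By (6), the last has Fourier transform $O(x^{-c}L^2)$ for $|t|\le n^2$. It is $O(1)$ for all $t$. The mean value theorem (Montgomery and Vaughan, 1974) states that
$$\int_{-T}^T\Big|\sum_{u\le U}\omega_uu^{it}\Big|^2dt\le C(T+U)\sum_u\omega_u^2.$$
For $ks\ge c$ it gives
$$\int\Big|\sum_u\omega_uu^{it}\Big|^2\min(s,2/|t|)^2\,dt\le CLG^{18}(ks)^2,$$
and the range $|t|>n^2$ contributes only $O(k^2/n^2)$. Apply Plancherel's theorem and sum over $r$ and the dyadic ranges. If $C_1$ is large, the whole error has squared $L^2(dy/y)$ norm at most $G^{-4}(ks)^2$. Chebyshev's inequality, for $s$ in a geometric sequence of ratio $1.01$, proves (10), because $\log2/1.01^2>0.67$.

*Step 3: the gaps.* Let $g(y)$ be the distance from $y$ down to the nearest row end, or to $0$. By (1) and the second moment method, site $l$ produces no row end in $J$ with probability at most $1/(1+\mu_l(J))$. Also $\mu_l[ye^{-s},y)\le s+2l/y=s+o(1)$.

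Take $k_0$ large and $y\in\mathcal Y$. In the range of (10), the probability of no row end in $[ye^{-s},y)$ is at most $e^{-0.66k(y)s}$, even if any two sites are ignored. Integrating gives
$$\mathbb Eg(y)\le y\Big(\frac{0.01}{k(y)}+\frac1{0.66k(y)}+e^{-0.0066k(y)}\Big)\le\frac{1.6\,y}{k(y)},$$
again with any two sites ignored. Expanding $w^2$ and using independence of the sites,
$$\mathbb E[w(y)^2g(y)]\le1.6\,y\,\mathbb E[w(y)^2]/k(y).$$

*Step 4: the sum of squares.* For $i=1,2$ put
$$R_i(y)=\sum_{l,d}p_{l,d}\Big(\frac{m_ld}{A_l}\Big)^2\Big(\log\frac{A_l}{dy}+\frac1G\Big)^i1[dy\le A_l].$$
By (1) and Cauchy–Schwarz, $(\mathbb Ew)^2\le kR_2$ and $\operatorname{Var}w\le R_1$ on $\mathcal Y$. Since $\int_0^1x\log^i(1/x)\,dx=1/4$ for both values of $i$,
$$\int yR_i\,dy\le(1/4+o(1))\Phi,\qquad\int R_i\,dy\le3\sum m_l\tau(l)\le3G^5M.$$
The new weights satisfy $\Phi'\le2\int_{\mathcal Y}w^2g\,dy$. Hence
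$$\mathbb E\Phi'\le(0.8+o(1))(1+1/k_0)\Phi\le0.9\,\Phi.$$

By (9), the same calculation gives $\mathbb E\sum_jj\,(m_j')^2\le CG^6M^2$. So removing the sites with $jm'_j>G^8M$ costs at most $CM/G^2$ on average. What remains is admissible. ∎

**Lemma 10.** *Suppose $X_0$ is fixed and $M=M_K(X_0)>0$. With probability at least $L^{-C}$, some $X_t$ with $t\le24L$ is not quiet.*

*Proof.* Stop the chain at its first state that is not quiet.

*Finding admissible weights.* Choose a uniform point in the area counted by $M$. At each step, move it to a uniform point of the rows produced by its site. Given the trajectory so far, it is at site $l$ with probability at most $A_l/M$. Its piece length is uniform on $\{1,\dots,a_l\}$, and its horizontal position $y$ is uniform in its new row.

In the first step, with probability at least $10/L$ its label is $1$ and $y\ge K\sqrt n/4$. By (9), it then moves to a site $l\le4GM/(K\sqrt n)$. Call such a site *good* if $\kappa=lA_l/M\le G^3$.

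Suppose the site is not good. Sum over dyadic ranges of $l$ and $A_l$, using $\sum_{l\le x}\tau(l)^2\le CxL^3$. This shows that sites with $\tau(l)>L^5\sqrt\kappa$ have total area at most $CM/L^5$. At any other site, with probability at least $1-2L^{-3}$ we have $d\le L^8\sqrt\kappa$ and $y\ge A_l/(dL^4)$. In that case
$$y\ge\frac{\sqrt\kappa\,M}{L^{12}l}\ge\frac{2GM}l,$$
and the next site is at most $l/2$ by (9).

So with probability at least $9/L$, by time $2L$ the chain has stopped or the point has visited a good site. Give each good site weight $M$ times the conditional probability that the point is there. These weights are admissible. Either the chain stops with probability at least $1/L$, or at some fixed time we have $m\ge M/L^2$ with probability at least $L^{-2}$.

*Spreading them initially.* Let $q$ be a large constant. We want $\Phi\le m^2/q$. If this fails, some site has $m_l\ge m/q$, so $A_l\ge Gx_1$ and $l\le G^9$. With probability at least $L^{-q-2}$, this site produces a row with length in $[4^{-i}A_l,2\cdot4^{-i}A_l]$ for each $1\le i\le q+1$. Indeed, its first $q+1$ pieces have the required sizes with probability bounded below, and each has label $1$ with probability at least $1/L$.

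Put weight $4^{-q-1}m_l$ on each of the $q$ regions between these row ends, and none elsewhere. By (9) these weights are admissible. In either case we now have total weight $m_0\ge cM/L^2$ and $\Phi\le m_0^2/q$.

*Iterating.* Apply Lemma 9 for $\lceil20L\rceil$ steps. If the chain stops, freeze $m$ and set $\Phi=0$. The expected losses form a geometric series plus $O(LM/G)$. So for large $q$ the final weight has mean at least $m_0/2$.

If the chain has not stopped then $m\le\sqrt{n\Phi}$, and this case contributes $o(m_0)$ to the mean. Since $m\le m_0$ always, the chain stops with probability at least $1/4$. ∎

*Proof of Proposition 8.* We may take $t=0$. Lemma 10, applied conditionally on $X_0$, gives
$$L^{-C}\,\mathbb EM_K(X_0)\le\sum_{s\le24L}\mathbb E\big[W(X_s)/G+G^7x_1V(X_s)\big].$$

A site counted by $V$ has $a_l\ge2p_0$, where $p_0=G^{2C_1-3}/2$. Let $f$ count the pieces whose length $\lambda$ is a prime at least $p_0$ and whose output rows have length at least $x_1/2G^2$. Primes in $(a_l/2,a_l]$ with label $1$ show that $\mathbb Ef\ge cL^{-2}\mathbb EV$.

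There are at most $2G^2W/x_1$ output rows this long. Under the backward law, each of their pieces is counted by $f$ independently, with probability at most $2L/p_0$. By (2),
$$\mathbb EV(X_s)\le CL^2\Big(\delta_s+\frac{LG^2}{p_0x_1}\mathbb EW(X_s)\Big).$$
Substitute this above, take $C_1\ge7$, and use (3). ∎

## 5 From any start to small entropy

This section shows that large rectangles are the only obstruction to rapid loss of entropy, up to an additive error.

**Proposition 11.** *For every parameter $K\ge K_0$ and every $t\ge1$,*
$$D_t\le L^C\beta\,\mathbb E\big[M_K(X_{t-1})+M_K(X_t)\big]+K^C(\delta_{t-1}+\delta_t+1).$$

We first find the coins of Example 2 in the step that produces $X_t$. Consider a piece $(x,1)$ with $x$ even. Declare it a *switch* if its label is $2$. If its label is $1$, declare it a switch with probability $\varphi(x/2)/\varphi(x)$. A switch gives $X_t$ one column of height $x$ or two of height $x/2$. Given everything else, the labels of the switches are independent fair coins.

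Let the two largest switches have sizes $x^{(1)}\ge x^{(2)}$ and labels $1+\xi_1,1+\xi_2$, with ties broken at random. Define:

- $\rho$, the partition obtained by resetting both labels to $1$;
- $\ell_0$, the number of columns of $\rho$ of height at least $x^{(2)}$, and $\mathsf A$, their area;
- $c_i$, the number of columns of $\rho$ of height at least $x^{(i)}/2$.

For $l>\ell_0$ other than the cuts, $\rho_l$ is the multiplicity of $X_t$ at $l+s_\xi(l)$. If there are fewer than two switches, take $\rho=X_t$, $x^{(2)}=0$ and $\mathsf A=n$, and let $\xi$ be independent coins.

**Lemma 12.** $\mathbb E\mathsf A\le\mathbb EM_K(X_{t-1})+KL^C\sqrt n\,(\delta_{t-1}+\delta_t+1)$.

*Proof.* Let $J$ count the pieces that give $X_t$ columns of height at least $x^{(2)}$. Then $\mathsf A\le M_K(X_{t-1})+(J+2)K\sqrt n$, so it suffices to bound $\mathbb EJ$.

Call a column height *flexible* if it is even or repeated. Let $J'$ be the contribution to $J$ from flexible heights. Under the backward law, different heights are independent, and a flexible height carries a switch with probability at least $c/L$. The number $N$ of pieces at a height has $\mathbb E^{\rm back}e^{N/L^3}\le1+C/L^2$.

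Scan the flexible heights downwards. All of $J'$ has been counted once a second height with a switch is reached. Summing a geometric series gives $\mathbb E^{\rm back}e^{J'/L^3}\le C$. Hence $\mathbb EJ'\le L^3(\delta_{t-1}+C)$ by (2).

Let $q$ be the number of columns of $a=X_t$ of height at least $x^{(2)}$. A site $j<q$ with $a_j$ odd borders an even height, so there are at most $2J'$ such sites. Condition on $q$, and apply Lemma 3 to the transfers $(j,1),(j/2,2)$ for even $j<q$. Each satisfies
$$\nu(a_j\text{ is even and positive})\le2\nu(a_j\text{ is odd})+2\|e\|^2.$$
Thus the expected number of even $j<q$ with $a_j$ even and positive is at most $4\mathbb EJ'+L^C(\delta_t+1)$.

The inflexible columns among the first $q$ form at most $J'+1$ runs. A run of $r$ columns contains at least $(r-2)/2$ of the sites just counted. This bounds $\mathbb E(J-J')$. ∎

*Proof of Proposition 11.* Let $\bar\ell$ be the largest power of two not exceeding $\sqrt n$. For powers of two $\ell\le\bar\ell$, let $p_\ell$ be the proportion of $l\in(\ell/2,\ell]$ with $\rho_l\ge\bar\ell/\ell$. Let $\Theta$ record these proportions, together with $\ell_0$, $\mathsf A$, the cuts, the values of $\rho$ at the cuts, and $M=M_K(\rho)$.

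Then $H(\Theta)\le CL^2$, and $\xi$ is independent of $(\Theta,\rho)$. Apply Lemma 3 to the law of $X_t$ given $(\Theta,\xi)$. Whenever there are two switches, this shows that $\rho$ given $\Theta$ is $\Delta$-balanced. The entropies of $\rho$ and $X_t$ differ by $O(L)$, and $\rho=X_t$ when $\xi=0$. Therefore
$$\mathbb E\Delta\le L^C(\delta_t+1),\qquad\mathbb E\,\mathrm{TC}\le D_t+CL^2,\qquad\mathbb EM\le4\,\mathbb EM_K(X_t),\tag{11}$$
where $\Delta$ and $\mathrm{TC}$ are computed given $\Theta$.

Now fix $\Theta$. Put $k=S^2+K^2L^C(S^C\Delta+\mathrm{TC}/S+1)$, so that $\mathbb E\mathcal H\le k$ in each use of Proposition 7 below. We claim that
$$\mathrm{KL}(\rho\|\pi)\le L^C\beta(\mathsf A+M)+K^Ck.\tag{12}$$
Averaged over $\Theta$, the left side is at least $D_t-CL$. So (11), (12) and Lemma 12 prove the proposition, on taking $S$ to be a large power of $K$ to absorb the term $D_t/S$.

The left side of (12) is at most $3\sqrt n$. We may therefore assume that
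$$\mathsf A+M+K^2k\sqrt n\le n/L^{C'}\tag{13}$$
for a large absolute constant $C'$. In particular there are two switches. Note that for $x\ge\ell_0$, the rows of length at most $x$ have area at most $x\mathsf A/\ell_0$.

*Step 1: $\ell_0$ is small.* Put $\ell=\max(K_0\ell_0,L\sqrt n)$. If $L^2\ell<K\sqrt n$, apply Proposition 7 with $u=K\sqrt n$ and $F=\emptyset$.

When $b\ell\le1$ we have $\mathcal H\ge c\ell\ge\sqrt{2n}$, since at most $\sqrt{2n}$ sites are occupied. When $b\ell>1$, each site beyond $L^2\ell$ is occupied with $\gamma^b$-probability at most $e^{-L^2}$. In both cases, by (4), on average at most $Ck$ sites of $(L^2\ell,K\sqrt n]$ are occupied.

Thus rows of length at most $L^2\ell$ have expected area at least $n/2$, and $n/2\le L^2\ell\mathsf A/\ell_0$. By (13) this rules out $\ell=K_0\ell_0$. We conclude that $\ell_0\le2L^3\mathsf A/\sqrt n$.

Put $\ell_*=32(K_0\ell_0+Lk)\le\sqrt n/L$. The sites up to $\ell_*$ have area at most
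$$64K_0\mathsf A+M+64LKk\sqrt n.\tag{14}$$

*Step 2: one value of $b$ serves for all levels.* For $\ell_*\le u\le K\sqrt n$, let $\ell$ be the largest power of two not exceeding $\min(u/2,\sqrt n)$. Apply Proposition 7 to $(\ell/4,u]$, with any permitted $F$. Under $\gamma^b$, both $p_\ell$ and $p_{\ell/2}$ have mean $\psi(b)+O(1/\ell)$, where
$$\psi(b)=2\int_{1/2}^1e^{-b\bar\ell x}\,dx.$$
Under $\nu$ they are constants. So both lie within $C\sqrt{(\mathcal H+1)/\ell}$ of $\psi(b)$. Taking expectations gives $|p_\ell-p_{\ell/2}|\le C\sqrt{k/\ell}$, and summing over scales gives
$$|\psi(b)-p_{\bar\ell}|\le C\sqrt{(\mathcal H+k)/\ell}.\tag{15}$$
Here $k/\ell=o(1)$.

We next check that $c\le p_{\bar\ell}\le1-c$, using $F=\emptyset$. Suppose $p_{\bar\ell}$ is very small. Then on each level either $\mathcal H\ge c\ell$ or $b\ge10\beta$. In the first case the level has at most $C\mathcal H$ occupied sites. In the second, apply (4) to $\min(A_l,K\sqrt n)$, noting that the total mean area under $\gamma^{10\beta}$ is at most $n/100$. With (13) and (14), the total area would be at most $n/50+o(n)$, which is false.

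Suppose instead that $p_{\bar\ell}$ is very close to $1$. Take $\ell=\bar\ell$ and an outcome with $\mathcal H\le k$. Then $b/\beta$ is so small that $(\bar\ell/2,\bar\ell]$ has expected area greater than $n$ under $\nu$. This is also false.

Hence $\hat b=\psi^{-1}(p_{\bar\ell})\asymp\beta$. By (15) and convexity,
$$\mathbb E\sum_{l\in(2u/3,u]\setminus F}h^2\big(\mathrm{Law}(\rho_l\mid\rho_F),\gamma_l^{\hat b}\big)\le CKk.$$

*Step 3: the chain rule.* We have $\mathrm{KL}(\rho\|\pi)\le\mathrm{KL}(\rho\|\gamma^{\hat b})$. Expand the right side level by level in the greedy order. The squared Hellinger distances sum to at most $CKL^2k$.

Since $-\log\gamma_l^{\hat b}(x)\le L+\hat blx$, inequality (5) shows that values with $lx\le K\sqrt n$ contribute at most $CK$ times this sum. Larger values, and the sites beyond $K\sqrt n$, contribute at most $C\beta M+1$. The sites up to $\ell_*$ contribute at most $L\ell_*$ plus $C\beta$ times (14). This proves (12). ∎

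**Corollary 13.** *From every start, $D_t\le L^C$ for some $t\le L^C$.*

*Proof.* Take $G$ to be a large power of $L$. Insert Proposition 8, at times $t$ and $t+1$, into Proposition 11 at time $t+1$. After absorbing a small multiple of $D_t$,
$$D_t\le L^C\big(D_t-D_{t+\lceil26L\rceil}+1\big).$$
While $D_t\ge2L^C$, it therefore falls by a factor $1-1/(2L^C)$ every $\lceil26L\rceil$ steps. Also $D_0\le3\sqrt n$. ∎

## 6 From small entropy to stationarity

It remains to remove the additive error. By Corollary 13 and Markov's inequality, after $L^C$ steps the law is within $1/100$ in total variation of a law $\mu\le e^B\pi$, where $B\ge K_0$ is a parameter. Restart the clock from $\mu$. Choose parameters
$$B\ll K\ll S\ll R\ll\ell_2\ll t_*,$$
each a sufficiently large power of the one before. There is $1\le t\le t_*$ with $\delta=\delta_t\le B/t_*$.

Let $\Theta$ now be a fair coin that decides whether the chain starts from $\mu$ or from $\pi$, and put $a=X_t$. We will show that
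$$I(\Theta;a)=o(1).\tag{16}$$
By Pinsker's inequality the two laws of $a$ are then $o(1)$ apart, which proves Theorem 1. Lemma 3 and Proposition 7 will be applied separately for each value of $\Theta$.

In either case, the law of a step is at most $ne^B$ times its law under $\gamma$. Events with $\gamma$-probability at most $e^{-cB^2}$ thus have probability below $n^{-100}$. We call them *negligible*. Outside a negligible event all areas are at most $B^2\sqrt n$. By Bernstein's inequality, it is also negligible that a given set of at most $x$ sites has area more than $B^2\sqrt{nx}$ from its mean under $\gamma$.

**Lemma 14.** *Let $\ell_2\le u\le B^2\sqrt n$. Suppose that for every $F$ with $(u,\infty)\subset F\subset(2u/3,\infty)$, the law $\nu$ of $a$ given $\Theta$, $a_F$ and some pinned sites satisfies*
$$\mathbb E\mathcal H\le1/K,\qquad\mathcal H=\sum_{l\in U}h^2(\nu_l,\gamma_l^b),\qquad U=(u/K,u]\setminus F,\tag{17}$$
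*where $b$ depends on the conditioning. Then $I(\Theta;a_{(2u/3,u]}\mid a_{>u})\le B^C/K$. The same holds for the sequence $a$ shifted by a random amount of at most $2$.*

*Proof.* Put
$$\Gamma(b)=\sum_{l\in U}\gamma_l^b\big(\min(A_l,B^2\sqrt n)\big),\qquad m=n-\sum_{l\in F}A_l-\mathbb E_\gamma\sum_{l\le u/K}A_l.$$
Outside a negligible event, the area of $U$ is $m+O(B^2\sqrt{nu/K})$. A shift by at most $2$ changes these quantities by only $O(B^2L\sqrt n)$. So, outside an event of probability at most $n^{-50}$,
$$|\Gamma(b)-m|\le CB^2\sqrt{nu(\mathcal H+1/K)},\qquad|\Gamma(\beta)-m|\le CB^2\sqrt{nu}.$$

The function $\Gamma$ is decreasing, with $-b\Gamma'(b)\ge cu\sqrt n/B^2$ on $[\beta/2,2\beta]$. Hence $\Gamma(\hat b)=m$ for some $\hat b=(1+o(1))\beta$, and
$$u\min\big(1,\log^2(b/\hat b)\big)\le CB^8(\mathcal H+1/K).$$
If there is no such $\hat b$, take $\hat b=\beta$. In either case $\hat b$ depends only on $a_F$.

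Now $I(\Theta;a_l\mid a_F)$ is at most the average relative entropy of $\mathrm{Law}(a_l\mid\Theta,a_F)$ with respect to any law determined by $a_F$. Use $\gamma_l^{\hat b}$, mixed with weight $n^{-4}$ with the uniform law on $\{0,\dots,n\}$. By (5) and convexity, these informations sum to at most $B^C/K$. The greedy order finishes the proof. ∎

Put $\ell_1=R^3n^{1/4}$. We treat three ranges of sites in turn.

### 6.1 Sites above $\ell_1$

Here we use switches that are so tall that they shift all these sites rigidly. Define $x_0$ by $e^{-2\beta x_0}=R^2/\sqrt n$, and put $\ell_0=R^2n^{1/4}$. Under $\gamma$, the number of switches of size at least $2x_0$ is Poisson with mean at least $cR^2/L$. The number of output columns of height at least $x_0$ has mean $O(Rn^{1/4})$.

So outside a negligible event there are at least $R$ such switches and, however the largest $R$ are labelled, at most $\ell_0$ columns have height at least $x_0$. This event does not involve the labels $1+\xi_1,\dots,1+\xi_R$ of those switches. Condition on it from now on. This changes the two laws by $o(1)$ and leaves the entropy drop at most $2\delta+1/n$.

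Given everything but these labels, $a_l$ for $l>\ell_0$ is a function of $l-\sum\xi_i$. Therefore $\rho_l=a_{l+\xi_1+\xi_2}$, for $l>\ell_0$, is independent of $\Xi=(\xi_1,\xi_2)$. Mutual information is superadditive over independent pairs of coins, so
$$I(\Xi;a_{>\ell_0})\le I\Big(\Xi;\sum_i\xi_i\Big)\le\frac{\log(R+1)}{\lfloor R/2\rfloor}.$$

By Lemma 3, $\rho$ is $L^C(\delta+1/R)$-balanced with both cuts at $0$. Its law is that of $a_{>\ell_0}$ given $\Xi=0$, so $\mathrm{TC}\le CB$. Proposition 7 now gives (17) for $\rho$ whenever $u\ge\ell_1$. Sum Lemma 14 over the levels. Since the sites beyond $B^2\sqrt n$ are empty outside a negligible event,
$$I(\Theta;a_{>2\ell_1})\le I(\Theta;\rho_{>\ell_1})=o(1).$$

### 6.2 Sites between $\ell_2$ and $2\ell_1$

These sites are small enough to exchange rows directly. We verify (17) for $\ell_2\le u\le2\ell_1$. Put $z=u/R^7$, and pin by Lemma 5 among the primes in $[z,2z]$. At least half remain unpinned outside a negligible event.

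For each unpinned $j\in[z,u]\setminus F$, take all the transfers
$$(j,pq),\ (p,jq),$$
where $p\in[z,2z]$ is an unpinned prime other than $j$, and $q\in[y_j,2y_j]$ is prime, with $y_j=\sqrt n/(jz)\ge R/4$. Both pieces have area in $[\sqrt n,4\sqrt n]$.

Give each transfer weight $z/\sqrt n$. A piece lies in $O(L)$ transfers and has length at most $4\sqrt n/z$, so the load is $O(L)$. The transfers belonging to $j$ have total weight at least $c/(R^7L^2)$. Let $\eta_j^2$ be the average of $\|e\|^2+I_\nu(j;p)$ over them. Lemmas 3 and 5 give
$$\mathbb E\sum_j\eta_j^2\le R^8(\delta+1/n)+CLB/z.\tag{18}$$

Outside a negligible event, a positive proportion of the unpinned primes have $A_p\ge4\sqrt n$, and a positive proportion have $A_p<\sqrt n$. So with probability at least $1-n^{-50}$, the average of $v_p(jq)^2$ lies in $[c,1-c]$. If $\eta_j$ is below a small constant, then by (7) the average of $v_j(pq)^2$ lies in $[c/2,1-c/2]$.

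In that case let $N=\lfloor4\sqrt n/j\rfloor$, and let $\Lambda$ consist of the products $pq$ with $\mathfrak m_j(pq)\le C\eta_j$. By (7) and Markov's inequality, $\Lambda$ contains all but a small proportion of the products. Hence $|\Lambda|\ge cN/L^2$, and some $\lambda_0\in\Lambda$ has $v_j(\lambda_0)\ge c$. Also $v_j(N)\le1-c$. The greatest common divisor of $\Lambda$ is at most $CL^2$, which is less than every $p$ and $q$, so it is $1$.

Lemma 4(a) gives $b_j\asymp\beta$ with $h(\nu_j,\gamma_j^{b_j})\le CL^2\eta_j$. For larger $\eta_j$ this holds trivially with $b_j=\beta$. By (7), each transfer now satisfies
$$|\log(b_j/b_p)|\le C\|e\|+CL^2(\eta_j+\eta_p).$$
Let $\log b$ be the average of $\log b_p$ over the unpinned primes. Then $\mathcal H\le R^8\sum_j\eta_j^2$, and (18) gives (17). By Lemma 14, these levels contribute $o(1)$ to (16).

### 6.3 The smallest sites

What remains is a block $\{1,\dots,\ell\}$ with $\ell\asymp\ell_2$. Given the other sites, its area $m$ is known, and $m\ge\sqrt n$ outside a negligible event. Let $\Omega_m$ be the set of partitions of $m$ with parts at most $\ell$.

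Consider the Gibbs sampler on $\Omega_m$ that chooses $l\in\{2,\dots,\ell\}$ uniformly and resamples $(a_1,a_l)$ given $A_1+A_l$. We claim that its spectral gap is at least $c/\ell^2$. It suffices to couple any copy with a stationary copy $a'$ in $O(\ell^2)$ steps.

First use the same $l$ and the same uniform variable $\upsilon$ in both copies, so that the new $A_l$ is $\upsilon(A_1+A_l)+O(\ell)$. Let $x$ be the difference of the two area vectors, so $\sum x_l=0$. Without the rounding error, the expected change in $\|x\|_2^2$ is
$$\frac1{\ell-1}\sum_{l\ge2}\Big(-\frac13(x_1^2+x_l^2)+\frac43x_1x_l\Big)\le-\frac{\|x\|_2^2}{3\ell}.$$
With the rounding error, $(\mathbb E\|x\|_2^2)^{1/2}\le C\ell^2$ after $C\ell L$ steps. Then $\|x\|_1\le\ell^3$ with high probability.

For the next $\ell^2$ steps, couple the new values of $a_l$ maximally. A success sets $x_l=0$ and does not increase $\|x\|_1$. A failure has probability at most $2\ell^3/a_1'$. The classical bounds
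$$m^{\ell-1}\le\ell!\,(\ell-1)!\,|\Omega_m|\le(m+\ell^2)^{\ell-1}$$
give $\mathbb P(a_1'<\ell^6)=1-|\Omega_{m-\ell^6}|/|\Omega_m|=O(\ell^7/m)$. So with high probability every $l$ is chosen and there is no failure. This proves the claim.

Let $\nu$ be the law of the block given $\Theta$ and the other sites. For each $l$, apply Lemma 3 to the transfers $(l,\lambda),(1,l\lambda)$ with weights $1/\lambda$, taking $F$ to be all sites except $1$ and $l$. By (8), the Dirichlet form of the Gibbs sampler at $\sqrt\nu$, taken with counting measure, has mean at most $\ell^C(\delta+1/n)$.

The spectral gap gives a bound of the same form for the squared Hellinger distance from $\nu$ to the uniform law. Since $\log|\Omega_m|\le\ell L$, inequality (5) yields
$$I(\Theta;a_{\le\ell}\mid a_{>\ell})\le\ell^C(\delta+1/n)+o(1)=o(1).$$
Adding the three ranges proves (16), and with it Theorem 1. ∎

## 7 Conclusion

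Transposition enters the proof in two ways. It turns the gaps between long rows into multiplicities, which the next step breaks up. It also turns a coin flip at one tall column into a shift of many row lengths, which destroys the arithmetic information that $P$ preserves. The second mechanism resembles that of Chung, Diaconis and Graham (1987): multiplication and addition of one are slow separately and fast together.

Whether $t_{\rm mix}$ has order exactly $\log n$, and whether there is a cutoff, remain open. It would also be good to have a proof without Theorem 2. In Lemma 6 that theorem rules out functions $l^{it}$ that are nearly invariant under multiplication by all small primes. We expect that the full motion of the columns damps such functions directly, but our argument uses only a few columns at a time.

## Appendix A Proofs

### A.1 Proof of Lemma 3

Give each piece $(j,\lambda)$ with label $1$ at most one *mark*. It receives the mark of a transfer $e$ containing it with probability $\lambda w_e/(rLp_{j,1})$. These probabilities sum to at most $1$. Under $\gamma$, the marks of $e$ occur at each of its two pieces with the same intensity $\iota_e=w_ee^{-\beta j\lambda}/(rL)$.

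Let $O$ record the unmarked labelled pieces in $\mathcal I$ and the marks, but not which of its two pieces each mark occupies. Under $\gamma$, given $O$, these *sides* are independent fair coins. Let $f$ be the density of $a_{\mathcal I}$ given $\Xi$ with respect to $\gamma$. Then
$$\mathbb E\,\mathbb E_\gamma\mathrm{Ent}(f\mid O)\le\delta+I(\Xi;a_{\mathcal I}).\tag{19}$$
When $\Xi$ is constant and $\mathcal I$ contains every site, this holds because $O$ determines the output. Averaging out other sites decreases the left side, by convexity. Conditioning on $\Xi$ increases it by at most $I(\Xi;a_{\mathcal I})$.

The *neighbourhood* of a mark of $e$ is the set of marks whose transfer has a piece in $\mathcal S_e$. By (1), the number of marks whose support contains a given site has all factorial moments at most $1$, for any input. So with probability at least $1-n^{-9}$, every mark lies in at most $2L$ neighbourhoods. This event is determined by $O$.

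For each mark, let $g$ be the conditional expectation of $f$ given $O$ and the sides in its neighbourhood. On the event above, Shearer's inequality for product measures gives $\sum_{\rm marks}\mathrm{Ent}(g\mid O)\le2L\,\mathrm{Ent}(f\mid O)$. If $g_0,g_1$ are the values of $g$ for the two sides of the mark itself, then
$$\mathrm{Ent}(g\mid O)\ge\tfrac14\,\mathbb E_\gamma\big[(\sqrt{g_0}-\sqrt{g_1})^2\mid O\big].$$
There are at most $n$ marks, so the exceptional event contributes at most $2n^{-8}$ to the sum of these squares.

By Mecke's formula for Poisson processes, the expected sum of the squares over the marks of $e$ is
$$2\iota_e\,\mathbb E_\gamma\Big(\sqrt{\mathbb E_\gamma[T_j^\lambda f\mid\mathcal G_e]}-\sqrt{\mathbb E_\gamma[T_{j'}^{\lambda'}f\mid\mathcal G_e]}\Big)^2.$$
Here $\mathcal G_e$ is generated by $O$ and the sides of the marks meeting $\mathcal S_e$. It determines $a$ on $\mathcal S_e\cup F$. By convexity we may condition on only these sites. Adding either piece multiplies $\gamma$ by $e^{-\beta j\lambda}$, so after averaging over $\Xi$ the display is at least $2w_e\mathbb E\|e\|^2/(rL)$. Sum over $e$ and use (19). ∎

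### A.2 Proof of Lemma 4

(a) Put $\psi=\sqrt\nu$. We may assume that $r\eta$ is small. Since $T$ is a contraction,
$$\|T^{x+\lambda}\psi-v(\lambda)T^x\psi\|\le\mathfrak m(\lambda),\qquad|v(x+\lambda)-v(x)v(\lambda)|\le\mathfrak m(\lambda).\tag{20}$$
In particular $v(2N)\ge v(8\lambda_0)\ge c$.

Let $\lambda_*=\max\Lambda$. The Cayley graph of $\mathbb Z/\lambda_*$ with generators $\pm\Lambda$ is connected, and its closed neighbourhoods have at least $N/r$ points. So its diameter is at most $3r$. Correcting by multiples of $\lambda_*$, every $x\in[0,N]$ is a signed sum of $O(r)$ elements of $\Lambda$. The terms can be ordered to keep all partial sums in $[0,2N]$.

Along these partial sums the unit vector $T^x\psi/v(x)$ moves by at most $C\eta$ per step, by (20). Hence $\mathfrak m(x)\le\eta':=Cr\eta$ for all $x\le N$.

Put $q=v(N)^{1/N}$ and $g(x)=\log(v(x)/q^x)$. Then $g(N)=0$, and $|g(x+y)-g(x)-g(y)|\le C\eta'$ for $x,y\le N$. Double a point of $[0,N]$ where $|g|$ is largest, and subtract $N$ if necessary. This shows that $\max_{[0,N]}|g|\le C\eta'$. Thus $\|T^x\psi-q^x\psi\|\le C\eta'$ for $x\le N$, and
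$$\sum_{x,y<N}\big(q^x\psi(y)-q^y\psi(x)\big)^2\le CN\eta'^2.$$

Since $\sum_{x<N}q^{2x}\ge cN$, Lagrange's identity gives $\kappa\ge0$ such that $\phi(x)=\psi(x)-\kappa q^x$ has norm at most $C\eta'$ on $[0,N)$. Then
$$\|\phi\|\le C\eta'+\|T^N\phi\|\le C\eta'+q^N\|\phi\|,$$
so $\|\phi\|\le C\eta'$. Normalizing proves (a), with $e^{-\alpha}=q^2$.

(b) If $v(1)\le1/2$, use the last display with $N=1$, $q=v(1)$, $\kappa=\psi(0)$ and $\eta'=\mathfrak m(1)$. Otherwise let $N_0$ be the largest integer with $v(N_0)>1/2$. Apply (a) with $N=2N_0$, $\eta^2=10\sum\mathfrak m(\lambda)^2/\lambda$ and $\Lambda=\{\lambda\le N_0:\mathfrak m(\lambda)\le\eta\}$. This set contains $1$ and at least nine tenths of $\{1,\dots,N_0\}$. ∎

### A.3 Proof of Lemma 5

Put $\Psi(\theta)=\sum_{j\notin F}\mathbb E\,I(\rho_j;\rho_{F\cup\mathcal Z\setminus\{j\}})$, with the expectation over $\mathcal Z$. For every set $A$, subadditivity of entropy gives $\sum_{j\notin A}I(\rho_j;\rho_A)\le\mathrm{TC}$. Hence $\Psi(1/4)\le\frac43\mathrm{TC}$. By the chain rule,
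$$\Psi'(\theta)=\sum_{j\notin F}\sum_{j'\in E\setminus\{j\}}\mathbb E\,I\big(\rho_j;\rho_{j'}\mid\rho_{F\cup\mathcal Z\setminus\{j,j'\}}\big).$$
This is at least the sum in the lemma, where terms with a pinned site vanish. The mean value theorem finishes the proof. ∎

### A.4 Proof of Lemma 6

Take $y$ to be a large power of $\lceil L\rceil$. By (6), $\sum_{\sqrt y<p\le y}p^{-1+it}$ is $\log2+o(1)$ at $t=0$, and is $o(1)$ for $1\le|t|\le n$. So for each $t$ in the latter range, some prime $p\le y$ has $|p^{it}-1|\ge1/2$.

Let $\mathcal E$ be the bracket in the lemma, and put $f(\theta)=g(\lfloor ze^\theta\rfloor)$ on $[0,\log8y]$. If $\alpha=\log m$ with $m\le y$, or if $0\le\alpha\le1/z$, then
$$z\int\big(f(\theta+\alpha)-f(\theta)\big)^2d\theta\le y^C\mathcal E,$$
where the integral is over the range on which both terms are defined. Indeed, the two arguments of $g$ are joined by at most one multiplication and $O(y)$ unit steps.

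Let $\tilde f$ have period $\log2$ and agree with $f$ on $[0,\log2)$. Repeated use of $m=2$ gives $z\int(f-\tilde f)^2\le y^C\mathcal E$. So $\tilde f$ satisfies the displayed bound on the circle.

Expand $\tilde f$ in a Fourier series. Each non-zero frequency has $|t|\ge1$. If $|t|\le n$, it is detected by one of the shifts $\log p$. If $|t|>n\ge z$, the average of $|e^{it\alpha}-1|^2$ over $\alpha\in[0,1/z]$ is bounded below. Parseval's identity gives $z\operatorname{Var}\tilde f\le y^C\mathcal E$. Take $\bar g$ to be the mean of $\tilde f$. ∎

## References

Chatterjee, S., Diaconis, P. (2020). Speeding up Markov chains with deterministic jumps. *Probab. Theory Related Fields* 178.

Chung, F., Diaconis, P., Graham, R. (1987). Random walks arising in random number generation. *Ann. Probab.* 15.

Diaconis, P., Howes, M. (2025). Random sampling of contingency tables and partitions: Two practical examples of the Burnside process. arXiv:2503.02818.

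Diaconis, P., Tung, N. (2024). Poisson approximation for large permutation groups. arXiv:2408.06611.

Diaconis, P., Zhong, C. (2023). Hahn polynomials and the Burnside process. *Ramanujan J.* 61.

Feng, I. Z. (2026). Duality and exact reduction for twisted Burnside processes. arXiv:2612.51183.

Fristedt, B. (1993). The structure of random partitions of large integers. *Trans. Amer. Math. Soc.* 337.

Jerrum, M. (1993). Uniform sampling modulo a group of symmetries using Markov chain simulation. In *Expanding Graphs*, DIMACS Series 10.

Ji, X. (2026). Proof of the quasi Riemann hypothesis using $\mathbb Q[i]$. arXiv:2611.16665.

Liu, B. (2026). Improved zero-free half-planes for the quasi-Riemann hypothesis. arXiv:2610.12234.

Lu, S. L., Yau, H.-T. (1993). Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Comm. Math. Phys.* 156.

Matomäki, K., Radziwiłł, M. (2016). Multiplicative functions in short intervals. *Ann. of Math.* 183.

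Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.

Montgomery, H. L., Vaughan, R. C. (1974). Hilbert's inequality. *J. London Math. Soc.* 8.

Morris, B. (2009). Improved mixing time bounds for the Thorp shuffle and L-reversal chain. *Ann. Probab.* 37.

OpenAI (2026). The quasi-Riemann hypothesis: A zero-free half-plane $\Re s>7/8$. Preprint, September 30, github.com/openai/math.

Raghavendra, P., Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA*.

Rahmani, J. (2022). Mixing times for the commuting chain on CA groups. *J. Theoret. Probab.* 35.

Smith, A. (2014). A Gibbs sampler on the $n$-simplex. *Ann. Appl. Probab.* 24.
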